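# Stratified Percolation: The Best Polynomial-Time Ratio for Counting Connected k-Node Subgraphs Is 2^Θ(k), Unless NP = RP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the number $N_k$ of connected, induced $k$-node subgraphs of an $n$-node graph can be estimated in time polynomial in both $n$ and $k$. The question comes from the Ripple estimator of Teixeira et al., whose time bound is polynomial in $k$ for a fixed number of random walk tours, and which is consistent as that number tends to infinity.

We give a randomized polynomial-time algorithm that approximates $N_k$ within a factor $C^k$ on every graph, where $C$ is a large absolute constant. The best earlier polynomial-time ratio that we know of is $k^{O(k)}$. Conversely, unless NP = RP, no such algorithm achieves $c^k$ for a constant $c<e/(e-1)$, even on graphs of diameter at most four. Ripple itself can be far from this limit. With its original stratification, an unfavorable seed and a fixed polynomial number of tours, it can be off by a factor $n^{\Omega(k)}$ on a tree.

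**Keywords:** Subgraph Counting, Approximation Algorithms, Percolation, Stratification, Hardness of Approximation

## 1 Introduction

Let $G=(V,E)$ be a simple graph on $n$ vertices, and let $k\le n$. The task studied here is to estimate

$$N_k=\bigl|\{S\subseteq V:\ |S|=k,\ G[S]\text{ is connected}\}\bigr|$$

under the following budget.

**Assumption 1 (Computational Model).** Both $G$ and $k$ are part of the input. The algorithm may read all of $G$ and use random bits. Its running time is bounded by a polynomial in $n$ that does not depend on $k$.

Such an algorithm has *ratio* $\alpha$ if its output lies in $[N_k/\alpha,\,N_k]$ with probability at least $2/3$.

Color coding (Bressan et al., 2019) and degree-ordered sampling (Bressan, 2021) estimate $N_k$ accurately, at a cost at least exponential in $k$. Ripple (Teixeira et al., 2020) was designed to avoid this cost. After a breadth-first search of $G$, it stratifies the space of subgraphs and runs $m$ random walk tours in each stratum. For fixed $m$, and up to a rejection overhead, its time bound is polynomial in $k$, the diameter and the maximum degree. Its authors use it to report orders of magnitude of $N_k$ up to $10^{43}$. Their consistency theorem, however, lets $m$ tend to infinity. This leaves open what Ripple, or any improvement of it, can guarantee in polynomial time.

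Degrees give a first answer. Bressan (2021) divides the connected $k$-sets into buckets whose sizes are determined by degrees up to a factor $k^{O(k)}$, which yields that ratio in polynomial time. The loss reflects a real difference between graphs of the same degree. The center of a star with $\Delta$ leaves lies in $\binom{\Delta}{k-1}$ connected $k$-sets, while the root of a deep $\Delta$-ary tree lies in at least $\Delta^{k-1}$.

**Contributions.** We determine the best ratio up to the base of the exponential.

- **An algorithm.** Ratio $C^k$ is achievable on all graphs and for all $k$, with an absolute constant $C$ (Theorem 2). Equivalently, the growth rate $N_k^{1/k}$ has a constant-factor approximation. This is the main result.
- **A lower bound.** Unless NP = RP, ratio $c^k$ is impossible for every constant $c<e/(e-1)\approx1.58$ (Theorem 3).
- **An example for Ripple.** Fix $0<a<1$, and let $k\to\infty$ with $k=n^{o(1)}$. There are a tree and an admissible seed on which Ripple, with its original stratification and $n^{(a-o(1))k}$ tours per stratum, underestimates $N_k$ by a factor $n^{(1-a-o(1))k}$ with probability at least $4/5$ (Theorem 4).

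The algorithm rests on a polynomial-time test for exponentially rare percolation events on arbitrary graphs (Theorem 1). Its constants are far too large for practical use, and we do not determine the optimal base. The results concern the total count. Counts of individual patterns admit no finite ratio in general, because deciding whether a $k$-clique exists is NP-hard.

## 2 Background and Prior Work

We write $\log$ for $\log_2$, and $\Gamma(S)$ for the set of vertices in $S$ or adjacent to $S$. A *dyadic* probability is a power of $1/2$. In the algorithmic sections we assume that $k\ge3$, that $N_k\ge1$, and that $n$ exceeds a suitable constant. The other cases are easy to recognize and solve exactly. All proofs are in the appendices.

### 2.1 Site Percolation

**Definition 1 (Percolation).** Under $\mathbb P_p$, each vertex is *open* independently with probability $p$, and $\omega$ is the set of open vertices. A *cluster* is a component of $G[\omega]$. For $U\subseteq V$, let $L(U)$ be the number of vertices in a largest component of $G[U]$.

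A cluster with at least $k$ vertices contains a connected $k$-set, so

$$\mathbb P_p\bigl(L(\omega)\ge k\bigr)\le N_k\,p^k. \tag{1}$$

An event is *increasing* if opening more vertices preserves it. Increasing events $A_1,\dots,A_s$ *occur disjointly* if there are pairwise disjoint sets of open vertices, the $i$th of which forces $A_i$ by itself. We use two classical inequalities for increasing events.

- **Harris (1960).** They all occur with probability at least $\prod_i\mathbb P_p(A_i)$.
- **BK (van den Berg and Kesten, 1985).** They occur disjointly with probability at most $\prod_i\mathbb P_p(A_i)$.

### 2.2 Quota Trees and Coverage

**Fact 1 (Garg, 2005; Johnson et al., 2000).** Given a graph with nonnegative integer vertex prizes and a quota, one can find in polynomial time a subtree whose total prize meets the quota, if one exists, with at most twice the minimum number of edges.

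**Fact 2 (Feige et al., 2004, building on Feige, 1998).** Fix $c_0,\varepsilon>0$. Given a set system and an integer $r$, it is NP-hard to distinguish the following cases.

- *Yes:* some $r$ sets cover the universe.
- *No:* for every $1\le j\le c_0r$, any $j$ sets cover at most a fraction $1-(1-1/r)^j+\varepsilon$ of the universe.

## 3 Stratified Percolation

By (1), if a cluster of size $k$ has probability $2^{-O(k)}$, then $N_k\ge2^{-O(k)}p^{-k}$. Section 4 shows that this bound is tight for a suitable $p$. We therefore need to recognize events of probability $2^{-O(k)}$ without waiting for them to happen.

We work with pieces of about $\log n$ vertices. A piece of probability $2^{-O(\log n)}$ can be found by repeated trials. Naming $O(k/\log n)$ pieces costs only a factor $2^{O(k)}$, and so does joining them by connections of probability $n^{-O(1)}$. The difficulty is that different pieces may compete for the same vertices. We resolve this by growing disjoint strata one after another.

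Fix a dyadic $p\in[1/n,1]$ and an integer $\kappa\ge30\log n$. Put

$$\ell=\lceil10\log n\rceil,\qquad t=\lceil4\kappa/\ell\rceil .$$

Since $10\log n\le\ell\le11\log n\le\kappa$, we have

$$4\kappa\le t\ell\le5\kappa,\qquad 2^{\kappa/3}\le n^t\le2^{\kappa/2}. \tag{2}$$

### 3.1 Probes and Links

**Definition 2 (Probe).** For $w\in V$ and $F\subseteq V$, a *probe from $(w,F)$* is a random set $T$ generated as follows. Toss a $p$-coin for the *root* $w$. If $w$ is closed, let $T=\emptyset$. Otherwise, search $G[F\cup\{w\}]$ breadth-first from $w$, tossing a coin for each vertex when it is first met and continuing only through open vertices. Stop when $2\ell$ open vertices have been found or the search is exhausted. Let $T$ be the set of open vertices found, including $w$.

Thus $|T|$ is distributed as the size of the cluster of $w$ in $\omega\cap(F\cup\{w\})$, capped at $2\ell$. Every non-root vertex whose coin is tossed lies in $\Gamma(T)\cap F$.

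**Definition 3 (Tilted Probe).** Let $Z(w,F)=\mathbb E\,2^{|T|}$. A *tilted probe* takes each value $T$ with its original probability multiplied by $2^{|T|}/Z(w,F)$.

The quantity $Z(w,F)$ is at least $1$ and is nondecreasing in $F$. We never need to compute it. To draw a tilted probe, draw ordinary probes and accept each with probability $2^{|T|-2\ell}$. This takes at most $4^\ell\le n^{22}$ attempts in expectation.

**Definition 4 (Links).** For distinct $u,v\in V$, let $\tau(u,v)$ be the probability that some $u$–$v$ path has all its interior vertices open. A set of pairs, called *links*, is *accurate* if it contains every pair with $\tau\ge n^{-7}$ and no pair with $\tau<n^{-8}$.

By Hoeffding's inequality, polynomially many samples of $\omega$ give accurate links with probability at least $1-n^{-2}$. Accurate links include all edges of $G$.

### 3.2 The Test

**Algorithm 1.**

1. Set $F=V$. Go through the vertices $x$ in a fixed order. If $x\in F$ when its turn comes, run *phase $x$*:
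   - (a) Draw a tilted probe $T$ from $(x,F)$. If $|T|<\ell$, discard it and end the phase.
   - (b) Otherwise, call $x$ a *center*. Start its *core* $S_x=T$, and move $\Gamma(T)\cap F$ from $F$ into a new *stratum* $W_x$.
   - (c) While some $w\in W_x\setminus S_x$ has not been a root in this phase, take the first such $w$ and draw a tilted probe $T$ from $(w,F)$. Add $T$ to $S_x$, and move $\Gamma(T)\cap F$ from $F$ into $W_x$.

   As soon as a core has at least $\kappa$ vertices, stop and **accept**.
2. Compute links. Let $H$ be the graph on $V$ whose edges are the links, with all prizes zero. For each center $x$, add a supernode $\zeta_x$ of prize $|S_x|$, adjacent to all of $W_x$.
3. Apply Fact 1 to $H$ with quota $\kappa$. **Accept** if it returns a tree with at most $12t$ edges, and **reject** otherwise.

The strata are pairwise disjoint. Each core is connected, has at least $\ell$ vertices, and is the disjoint union of the probes of its phase. Moreover, $S_x\subseteq W_x\subseteq\Gamma(S_x)$. If Step 1 runs to completion, let $F^*$ be the final value of $F$. No core vertex has a neighbor in $F^*$.

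The tilt favors large probes, so a core that stays small is evidence that little can grow from its stratum. To state this precisely, let $E_v$ be the event that there is a set $U\subseteq(\omega\cap F^*)\setminus\{v\}$ with $|U|\ge2\ell-1$ and $U\cup\{v\}$ connected. Here $\omega$ is a fresh percolation.

**Lemma 1 (Certificate).** With probability at least $1-3n^{-2}$, either Step 1 accepts or both of the following hold:

1. $\prod_{w\in W_x}Z(w,F^*)\le8^{|S_x|}$ for every center $x$;
2. $\mathbb P_p(E_v)\le n^{-6}$ for every $v\in V$.

Given this certificate, a large cluster must meet strata of large total prize, unless a very unlikely event occurs. The cluster then supplies a short tree in $H$. In the other direction, a short tree shows how to produce a large cluster at an affordable cost in probability.

**Theorem 1.** Let $p\in[1/n,1]$ be dyadic, let $\kappa\ge30\log n$ be an integer, and put $p'=1-(1-p)^3$. Algorithm 1 runs in expected polynomial time and has the following properties.

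1. If $\mathbb P_p(L(\omega)\ge28\kappa)\ge2^{-\kappa}$, it accepts with probability at least $1-4n^{-2}$.
2. It always accepts with probability at most $n^{-2}+2^{58\kappa}\,\mathbb P_{p'}(L(\omega)\ge\kappa)$.

## 4 Applying the Test to Count Subgraphs

Let $a_j(v)$ be the number of connected $j$-sets that contain $v$, and let

$$\lambda=\bigl(\max_v a_k(v)\bigr)^{1/(k-1)},\qquad K=(n\,16^k)^{3/(k-1)}.$$

Then $1\le\lambda\le n$ and $\lambda^{k-1}\le N_k\le n\lambda^{k-1}$. When $k\ge\log n$, we have $K\le2^{23}$.

### 4.1 Neighborhoods of Typical Subgraphs

A connected set is a cluster only if all its outside neighbors are closed. Percolation could therefore miss sets with very large neighborhoods. The next lemma shows that these form at most half of the count.

**Lemma 2.**

1. At most $N_k/2$ connected $k$-sets have $|\Gamma(S)|>2Kk\lambda$.
2. If $k\ge\log n$ and $\lambda\ge64$, at most $N_k/4$ connected $k$-sets have $|\Gamma(S)|<k\lambda/64$.

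This gives a converse to (1).

**Proposition 1.** If $k\ge\log n$ and $2^{10}/\lambda\le p\le1$, then $\mathbb P_p\bigl(L(\omega)\ge p\lambda k/256\bigr)\ge2^{-30k}$.

For small $k$, the relevant events are likely enough to be observed directly.

**Proposition 2.** If $k\le\log n$, a number in $[4^{-k-1}N_k,\,2N_k]$ can be computed in polynomial time with probability at least $9/10$.

### 4.2 The Estimator

**Definition 5 (Count Estimator).** If $k\le\log n$, let $Y$ be the output of Proposition 2. Otherwise, run Algorithm 1 with $\kappa=30k$ for every dyadic $p\in[1/n,1]$. Let $Y=p^{-k}$ for the smallest accepted $p$, and let $Y=1$ if none is accepted.

**Theorem 2.** There is an absolute constant $C$ such that, for all graphs and all $k$, the count $N_k$ can be approximated with ratio $C^k$ under Assumption 1.

The algorithm outputs a rescaling of $Y$. The proof gives $C=2^{1763}$, with no attempt at optimization. Applied to the line graph, the theorem gives the same ratio for the number of connected subgraphs with $k$ edges.

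## 5 Lower Bounds

### 5.1 All Polynomial-Time Estimators

**Theorem 3.** Let $1\le c<e/(e-1)$ be a constant. Unless NP = RP, no algorithm under Assumption 1 approximates $N_k$ with ratio $c^k$, even on bipartite graphs of diameter at most $4$.

Hence, unless NP = RP, no choice of seeds, stratification or stopping rule gives Ripple a ratio $2^{o(k)}$ while keeping its total time polynomial.

### 5.2 Ripple with Its Original Stratification

We recall the estimator (Teixeira et al., 2020, Definitions 8 and 9 and Proposition 2) for a tree with one seed and unlimited reservoirs. Its *states* are the connected $(k-1)$-sets. Two states are adjacent if they share $k-2$ vertices. Any state may be the seed. A state $s$ lies in stratum $1+\sum_{v\in s}\operatorname{dist}(v)$, where distance is measured in $G$ to the vertices of the seed.

Each neighbor of the seed receives weight $1$ and contributes at most $1$ to the estimate. The strata $r=2,3,\dots$ are then processed in order. Let $b_r$ be the total weight in stratum $r$. If $b_r=0$, the stratum is skipped. Otherwise, $m$ independent tours are run as follows.

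- A tour starts at a state of stratum $r$ chosen in proportion to its weight.
- It follows the simple random walk on the edges incident to stratum $r$, and ends on entering a lower stratum.
- Each visit to a state in a higher stratum adds $b_r/m$ to that state's weight.
- Each step adds at most $b_r/(2m)$ to the estimate of $N_k$.

**Theorem 4.** Let $k\ge8$, $d\ge2000k^2$ and $\Delta\ge k$ be integers. There are a tree on $n=d+\Delta+3k$ vertices with $N_k\ge(\Delta/k)^{k-1}$, and a seed, with the following property. For every fixed number of tours per stratum

$$m\le\left(\frac{d}{400k^2}\right)^{k-\sqrt{2k}-3},$$

Ripple's estimate of $N_k$ is at most $20(d+1)^{k-1}$ with probability at least $4/5$.

Taking $d=\lceil n^a\rceil$ gives the statement in the introduction. In this tree, a small star next to the seed absorbs the tours, and Ripple loses the single path that leads to a much larger star. The example is compatible with the theorems of Teixeira et al. It shows how large $m$ may have to be before their limit is approached.

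## 6 Related Work

**Counting connected subgraphs.** Jerrum and Meeks (2015) proved that computing $N_k$ is #W[1]-hard and gave a fixed-parameter approximation scheme. The methods of Bressan et al. (2019) and Bressan (2021) are also fixed-parameter algorithms. The walk on subgraphs used by Ripple is due to Wang et al. (2014). Read-McFarland and Štefankovič (2020) showed that connected induced subgraphs of a given size cannot be sampled almost uniformly in polynomial time unless NP = RP. Theorem 3 is a quantitative counting counterpart of their result, with an explicit exponential gap.

Barvinok and Samorodnitsky (2007) estimate $k^{-1}\ln|X|$ for any family $X$ of $k$-sets that has a linear optimization oracle. Their additive error grows logarithmically with the quantity estimated, and the optimization problem is NP-hard for connected sets. Theorem 2 achieves constant additive error for this family without an oracle.

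**Sources of the techniques.** Bounding the number of connected sets through cluster probabilities, as in inequality (4) below, is a classical argument (Kesten, 1982). Baskerville et al. (2007) used percolation to sample subgraphs in practice. Blanca et al. (2022) used it for perfect sampling of weighted subgraphs in bounded-degree graphs. Favoring successful continuations is the idea behind "go with the winners" (Aldous and Vazirani, 1994).

Assigning disjoint prizes greedily and then solving a quota tree problem comes from the work of Khuller et al. (2014) on connected domination. Sequential strata and supernodes were suggested by Ripple, although our strata consist of vertices of $G$ and are built adaptively. To our knowledge, the certificate of Lemma 1 and the test of Theorem 1 are new.

## 7 Conclusions

Unless NP = RP, an estimator that is polynomial in the subgraph size, as Ripple aims to be, must be off by an exponential factor in the worst case. A simply exponential factor is achievable on every graph. The infimum of the achievable bases is therefore finite and, unless NP = RP, at least $e/(e-1)$. Its value remains open, as does the question of whether ratio $2^{O(k)}$ is possible in near-linear time.

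## References

- Aldous D, Vazirani U (1994) "Go with the winners" algorithms. FOCS.
- Barvinok A, Samorodnitsky A (2007) Random weighting, asymptotic counting, and inverse isoperimetry. Israel J. Math. arXiv:math/0302177.
- Baskerville K, Grassberger P, Paczuski M (2007) Graph animals, subgraph sampling, and motif search in large networks. Phys. Rev. E 76, 036107.
- van den Berg J, Kesten H (1985) Inequalities with applications to percolation and reliability. J. Appl. Probab. 22.
- Blanca A, Cannon S, Perkins W (2022) Fast and perfect sampling of subgraphs and polymer systems. arXiv:2202.05907.
- Bressan M (2021) Efficient and near-optimal algorithms for sampling connected subgraphs. STOC. Full version arXiv:2007.12102.
- Bressan M, Leucci S, Panconesi A (2019) Motivo: fast motif counting via succinct color coding and adaptive sampling. PVLDB 12.
- Feige U (1998) A threshold of ln n for approximating set cover. J. ACM 45.
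- Feige U, Lovász L, Tetali P (2004) Approximating min sum set cover. Algorithmica 40.
- Garg N (2005) Saving an epsilon: a 2-approximation for the k-MST problem in graphs. STOC.
- Harris TE (1960) A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philos. Soc. 56.
- Jerrum M, Meeks K (2015) The parameterised complexity of counting connected subgraphs and graph motifs. J. Comput. Syst. Sci. 81.
- Johnson DS, Minkoff M, Phillips S (2000) The prize collecting Steiner tree problem: theory and practice. SODA.
- Kesten H (1982) Percolation Theory for Mathematicians. Birkhäuser.
- Khuller S, Purohit M, Sarpatwar KK (2014) Analyzing the optimal neighborhood: algorithms for budgeted and partial connected dominating set problems. SODA.
- Read-McFarland A, Štefankovič D (2020) The hardness of sampling connected subgraphs. LATIN.
- Teixeira CHC, Kakodkar M, Dias V, Meira W Jr, Ribeiro B (2020) Sequential stratified regeneration: MCMC for large state spaces with an application to subgraph count estimation. arXiv:2012.03879.
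- Wang P, Lui JCS, Ribeiro B, Towsley D, Zhao J, Guan X (2014) Efficiently estimating motif statistics of large networks. ACM TKDD 9.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

Give a tilted probe $T$ from $(w,F)$ the *score* $Z(w,F)\,2^{-|T|}$. Conditionally on the past, each score has mean $1$. A phase has a bounded number of probes, so the product of its scores also has mean $1$.

Each vertex is a root at most twice, so there are at most $2n$ probes, and there are at most $n$ phases. By Markov's inequality, with probability at least $1-3n^{-2}$, every score and every phase product is at most $n^3$. Assume this, and assume that Step 1 does not accept.

*Part 1.* A vertex $w\in S_x$ has no neighbor in $F^*$, so $Z(w,F^*)=1+p\le2$. Every $w\in W_x\setminus S_x$ was a root in phase $x$, with some $F\supseteq F^*$. The probe sizes in that phase sum to $|S_x|$, so their values of $Z$ have product at most $n^32^{|S_x|}$. Since $Z\ge1$ and $Z$ is monotone in $F$,

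$$\prod_{w\in W_x}Z(w,F^*)\le2^{|S_x|}\cdot n^3\,2^{|S_x|}\le8^{|S_x|}.$$

The last step uses $n^3\le2^\ell\le2^{|S_x|}$.

*Part 2.* If $v$ lies in a core, then $E_v$ is impossible. Otherwise, $v$ was the root of a probe with fewer than $\ell$ vertices: a discarded probe if $v\in F^*$, and an empty probe if $v$ lies in a stratum. The bound on that probe's score gives $Z(v,F^*)\le n^32^\ell$.

The event $E_v$ is independent of the state of $v$. If it occurs and $v$ is open, a probe from $(v,F^*)$ reaches size $2\ell$. Hence $p\,\mathbb P_p(E_v)\,4^\ell\le n^32^\ell$. As $p\ge1/n$, we get $\mathbb P_p(E_v)\le n^42^{-\ell}\le n^{-6}$. ∎

### A.2 Proof of Theorem 1

The running time follows from Section 3.1, the bound of $2n$ probes, and Fact 1. For a set $I$ of centers, write $S_I$ and $W_I$ for the unions of their cores and of their strata. By (2), the number of subsets of $V$ with fewer than $t$ elements is at most $n^t\le2^{\kappa/2}$.

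**Proof of Part 1 (Completeness).** Consider a run that rejects although both conclusions of Lemma 1 hold and the links are accurate. We show that the existence of such a run implies $\mathbb P_p(L(\omega)\ge28\kappa)<2^{-\kappa}$. Under the hypothesis of Part 1 there is then no such run, so rejection has probability at most $3n^{-2}+n^{-2}$.

Fix the run. By Fact 1,

$$H\text{ has no tree with prize at least }\kappa\text{ and at most }6t\text{ edges.} \tag{$*$}$$

Call a set $I$ of centers *light* if $|S_I|<\kappa$. A light set has fewer than $t$ elements. Define three events for a fresh percolation $\omega$.

- $B_1$: there are $t$ vertex-disjoint open paths, each with distinct ends that are not linked.
- $B_2$: there are vertices $v_1,\dots,v_t$, not necessarily distinct, such that $E_{v_1},\dots,E_{v_t}$ occur disjointly.
- $B_3$: for some light $I$, there are pairwise disjoint open sets $(T_w)_{w\in W_I}$ of total size at least $8\kappa$. Here each $T_w$ is either empty or a connected subset of $F^*\cup\{w\}$ that contains $w$ and has at most $2\ell$ vertices.

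*The three events are unlikely.* By a union bound and BK, $\mathbb P_p(B_1)\le(n^2\cdot n^{-7})^t$ and $\mathbb P_p(B_2)\le(n\cdot n^{-6})^t$. By (2), each is at most $2^{-5\kappa/3}$.

For $B_3$, let $q_w(s)$ be the probability that the cluster of $w$ in $\omega\cap(F^*\cup\{w\})$ has at least $s$ vertices, with $q_w(0)=1$. Then $Z(w,F^*)=1+\sum_{s=1}^{2\ell}2^{s-1}q_w(s)$, so

$$\sum_{s=0}^{2\ell}2^sq_w(s)=2Z(w,F^*)-1\le Z(w,F^*)^2.$$

Fix a light $I$. Take a union bound over the sizes $s_w=|T_w|$, and apply BK and Lemma 1. The probability for this $I$ is at most

$$\sum_{(s_w):\ \sum s_w\ge8\kappa}\ \prod_{w\in W_I}q_w(s_w)\ \le\ 2^{-8\kappa}\prod_{w\in W_I}Z(w,F^*)^2\ \le\ 2^{-8\kappa}\,64^{|S_I|}\ \le\ 2^{-2\kappa}.$$

Summing over $I$ gives $\mathbb P_p(B_3)\le2^{-3\kappa/2}$. The union of the three events thus has probability less than $2^{-\kappa}$.

It remains to show that, if none of them occurs, every cluster $Q$ has fewer than $28\kappa$ vertices. Let $I$ be the set of centers whose strata meet $Q$.

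*The set $I$ is light.* Root a spanning tree of $G[Q]$. While some vertex has a proper descendant to which it is not linked, take a deepest such vertex. Detach its subtree as a *piece*, and call that vertex the *top* of the piece. Whatever remains at the end forms one more piece, with the root as its top.

Each detached piece contains an open path with unlinked ends. Since $B_1$ fails, there are at most $t$ pieces in all.

Within a piece, each child of the top is linked to the top and to all of its own proper descendants. So every vertex is within two links of the top of its piece. A top other than the root is linked to its original parent, which lies in a later piece. It is therefore within three links of a later top. Thus some connected subgraph of $H$ with at most $3t$ edges contains all the tops.

If $I$ were not light, it would contain a set of at most $\lceil\kappa/\ell\rceil\le t$ centers with total prize at least $\kappa$. Each of their supernodes is adjacent to a vertex of $Q$, and hence is within distance three of a top. Attaching them adds at most $3t$ edges, which contradicts $(*)$.

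*The cluster is small.* Let $R=Q\setminus F^*$, which is contained in $W_I$. If this set is empty, let $R$ consist of any one vertex of $Q$. Take a spanning forest of $G[Q]$ in which each tree contains exactly one vertex of $R$, as its root. All non-root vertices lie in $F^*$.

While some vertex has at least $2\ell-1$ proper descendants, take a deepest such vertex $v$. The subtree of each child of $v$ has at most $2\ell-1$ vertices. Delete these subtrees one at a time until at least $2\ell-1$ vertices have been deleted. This round deletes fewer than $4\ell$ vertices, and they force $E_v$.

Different rounds delete disjoint sets. Since $B_2$ fails, there are fewer than $t$ rounds, and they delete fewer than $4\ell t\le20\kappa$ vertices.

Each remaining tree has fewer than $2\ell$ vertices. If $R\subseteq W_I$, the remaining trees have fewer than $8\kappa$ vertices in total, because $I$ is light and $B_3$ fails. Otherwise, there is only one tree, and $2\ell<8\kappa$. In both cases $|Q|<28\kappa$. ∎

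**Proof of Part 2 (Soundness).** For $U\subseteq V$, let $\varphi(U)=\mathbb P_p(L(U\cup\omega)\ge\kappa)$. This function is nondecreasing in $U$. For a fixed $I\subseteq V$, let $A_I$ be the event that, when Step 1 ends or accepts, every vertex of $I$ is a center and

$$|S_I|<3\kappa,\qquad\varphi(S_I)\ge2^{-54\kappa}.$$

*Acceptance with accurate links implies some $A_I$ with $|I|<t$.* If Step 1 accepts in phase $x$, take $I=\{x\}$. Then $|S_x|<\kappa+2\ell\le3\kappa$ and $\varphi(S_x)=1$.

If Step 3 accepts, every prize is less than $\kappa$. Delete leaves of the returned tree for as long as its prize stays at least $\kappa$. The resulting tree has prize in $[\kappa,2\kappa)$. Let $I$ be the set of centers of its supernodes, so that $|I|<2\kappa/\ell<t$.

This tree contains at most $12t$ vertices of $V$ and at most $12t$ links. Consider the event that all these vertices are open and each of these links is realized by a path with open interior. By Harris's inequality and (2), it has probability at least

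$$(p\,n^{-8})^{12t}\ge n^{-108t}\ge2^{-54\kappa}.$$

Each core is connected and $W_x\subseteq\Gamma(S_x)$. So on this event $S_I$ lies in one component of $G[S_I\cup\omega]$. Hence $A_I$ holds.

*Removing the tilt.* Fix $I$. Let $\mathbb Q$ be the law of a modified Step 1 in which the phases $x\in I$ use ordinary probes, while the other phases still use tilted probes.

The true probability of a sequence of probes equals its $\mathbb Q$-probability times $\prod2^{|T|}/Z(w,F)$. The product is over the probes in the phases of $I$. On $A_I$, it is at most $2^{|S_I|}\le2^{3\kappa}$. Therefore

$$\Pr(A_I)\le2^{3\kappa}\,\mathbb Q(A_I).$$

*Embedding in percolation.* Let $\omega_1,\omega_2$ be independent percolations with parameter $p$, and simulate $\mathbb Q$ as follows. In the phases of $I$, read the coins of roots from $\omega_1$ and all other coins from $\omega_2$. In the other phases, use independent randomness. Abort if a phase of $I$ discards its probe, since $A_I$ then fails.

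A vertex is the root of at most one undiscarded probe, and it is never a root after that. A vertex tossed as a non-root in an undiscarded probe leaves $F$ immediately, so it is never tossed as a non-root again. Thus no coordinate of $\omega_1$ or $\omega_2$ is read twice, and the simulation has the correct law.

On $A_I$, we have $S_I\subseteq\omega_1\cup\omega_2$. By monotonicity and Markov's inequality,

$$\mathbb Q(A_I)\le\Pr\bigl(\varphi(\omega_1\cup\omega_2)\ge2^{-54\kappa}\bigr)\le2^{54\kappa}\,\mathbb E\,\varphi(\omega_1\cup\omega_2)=2^{54\kappa}\,\mathbb P_{p'}(L(\omega)\ge\kappa).$$

Sum over the at most $2^{\kappa/2}$ choices of $I$, and add $n^{-2}$ for inaccurate links. ∎

## B Proofs for Section 4

We use the inequality $1-p\ge4^{-p}$, valid for $0\le p\le1/2$.

### B.1 Proof of Lemma 2

Fix a vertex $v$, an integer $1\le j\le k$ and a real $z\ge1$. With $S$ ranging over the connected $j$-sets that contain $v$, we claim that

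$$\#\{S:|\Gamma(S)|\ge kz\}\le2^k\lambda^{k-1}z^{-(k-j)}, \tag{3}$$

$$\#\{S:|\Gamma(S)|<kz\}\le2^k(2z)^{j-1}. \tag{4}$$

For (3), adding neighbors extends each such $S$ to at least $\binom{|\Gamma(S)|-j}{k-j}\ge z^{k-j}$ connected $k$-sets. At most $\lambda^{k-1}$ connected $k$-sets contain $v$, and each arises from at most $2^k$ sets $S$.

For (4), take $p=1/(2z)$ and condition on $v$ being open. Each such $S$ is the cluster of $v$ with probability at least $p^{j-1}(1-p)^{kz}\ge p^{j-1}2^{-k}$. These events are disjoint, which gives the bound.

Adding (3) and (4) with $z=\lambda$ gives

$$a_j(v)\le4^k\lambda^{j-1}. \tag{5}$$

*Part 1.* Grouping the branches at a centroid splits any tree with $k-1\ge2$ edges into two subtrees that share one vertex and have at least $(k-1)/3$ edges each. Apply this to a spanning tree of a connected $k$-set $S$ with $|\Gamma(S)|>2Kk\lambda$.

One of the two parts, say $S_1$, has $|\Gamma(S_1)|\ge Kk\lambda$. If $|S_1|=j$, the other part has $k-j+1$ vertices, and $k-j\ge(k-1)/3$. For a given shared vertex and a given $j$, inequalities (3) and (5) bound the number of such pairs of parts by

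$$2^k\lambda^{k-1}(K\lambda)^{-(k-j)}\cdot4^k\lambda^{k-j}\le8^k\lambda^{k-1}K^{-(k-1)/3}=\frac{\lambda^{k-1}}{n2^k}.$$

There are at most $nk$ choices of the shared vertex and $j$. The total is at most $k2^{-k}\lambda^{k-1}\le N_k/2$.

*Part 2.* Apply (4) with $j=k$ and $z=\lambda/64$, and sum over the $n\le2^k$ vertices. The total is at most $4^k(\lambda/32)^{k-1}=2^{5-3k}\lambda^{k-1}\le N_k/4$. ∎

### B.2 Proof of Proposition 1

The hypothesis implies $\lambda\ge64$. By Lemma 2, at least $\lambda^{k-1}/4$ connected $k$-sets satisfy

$$k\lambda/64\le|\Gamma(S)|\le2Kk\lambda.$$

Let $p_0=1/(2K\lambda)\le p/2$. Under $\mathbb P_{p_0}$, each of these sets is a cluster with probability at least $p_0^k4^{-k}$. There are never more than $n$ clusters. Hence at least one of these sets is a cluster with probability at least

$$\frac{\lambda^{k-1}p_0^k\,4^{-k}}{4n}=\frac1{4n\lambda(8K)^k}\ge2^{-29k},$$

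where we used $\lambda\le n\le2^k$ and $K\le2^{23}$.

Given such a cluster $S$, add an independent percolation with parameter $p/2$. The number of its open vertices in $\Gamma(S)$ is binomial with mean at least $p\lambda k/128\ge8$. By Chebyshev's inequality, this number is at least half its mean with probability at least $1/2$. In the union of the two percolations, all these vertices lie in the cluster containing $S$. That union is a percolation with parameter at most $p$, so the claim follows by monotonicity. ∎

### B.3 Proof of Proposition 2

Let $\pi(p)$ be the expected number of clusters with exactly $k$ vertices. Always $\pi(p)\le N_kp^k$.

Let $p_0$ be the dyadic number in $\bigl(\frac1{4K\lambda},\frac1{2K\lambda}\bigr]$. Since $3\le k\le\log n$, we have $K\le n^{7.5}$ and $(16K)^k\le n^{26.5}$. In particular, $p_0\ge n^{-10}$. By Lemma 2,

$$\pi(p_0)\ge\tfrac12\,4^{-k}N_k\,p_0^k\ge\frac1{2\lambda(16K)^k}\ge n^{-28}.$$

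Estimate $\pi(p)$ within additive error $n^{-29}$ for every dyadic $p\ge n^{-10}$. By Hoeffding's inequality, polynomially many samples achieve this for all these $p$ with probability at least $9/10$.

Keep the estimates $\hat\pi(p)$ that are at least $n^{-28}/2$. Each is within a factor $2$ of the true value, and the estimate for $p_0$ is kept. The largest value of $\hat\pi(p)p^{-k}$ among them lies in $[4^{-k-1}N_k,\,2N_k]$. ∎

### B.4 Proof of Theorem 2

We show that, with probability at least $9/10$,

$$2^{-20k}N_k\le Y\le2^{1743k}N_k. \tag{6}$$

For $k\le\log n$, this follows from Proposition 2. Assume that $k>\log n$, so that $N_k\le(2\lambda)^k$.

*Lower bound.* Suppose that $\lambda\ge2^{18}$, and let $p$ be the smallest dyadic number with $p\ge2^{18}/\lambda$. Then $p\in[1/n,1]$ and $p\lambda k/256\ge1024k\ge28\kappa$. By Proposition 1 and Theorem 1, this $p$ is accepted with probability at least $1-4n^{-2}$. In that case

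$$Y\ge(\lambda/2^{19})^k\ge2^{-20k}N_k.$$

If $\lambda<2^{18}$, the same inequality holds because $Y\ge1$.

*Upper bound.* Suppose that $p^{-k}>2^{1743k}N_k$. By Theorem 1, inequality (1) and $p'\le3p$, this $p$ is accepted with probability at most

$$n^{-2}+2^{1740k}N_k(3p)^k\le n^{-2}+(3/8)^k\le2/n.$$

At most $1+\log n$ values of $p$ are tested, so (6) follows for large $n$.

Finally, stop the computation at ten times the polynomial bound on its expected running time. This adds at most $1/10$ to the failure probability. The output $2^{-1743k}Y$ has ratio $2^{1763k}$. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 3

Let $\varepsilon=1/q$ for a large constant integer $q$. Take an instance of Fact 2 with $c_0=\ln q$, having $M$ sets and $u$ elements. We may assume that every element lies in some set and that $r\le M$. We may also assume that $r$ exceeds any chosen function of $q$, since otherwise exhaustive search takes polynomial time.

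In a No instance, any $j\ge1$ sets then cover at most a fraction

$$\theta_j=1-e^{-j/r}+2\varepsilon$$

of the universe. For $j\le c_0r$ this follows from Fact 2, and for larger $j$ we have $\theta_j>1$.

*Construction.* Put

$$\gamma=\frac1{e-1},\qquad\Lambda=(qMu)^q,\qquad k=\Bigl\lfloor\frac{r\ln\Lambda}{\gamma}\Bigr\rfloor .$$

The graph has one vertex for each set, and a root adjacent to all set vertices. It also has $k\Lambda/u$ copies of each element, each adjacent to the sets that contain that element. The graph is bipartite, has diameter at most $4$, and has polynomial size. Below, $o(1)$ tends to zero as $q\to\infty$, uniformly over the instances.

*Yes instances.* Take the root, $r$ covering sets, and any $s=k-r-1$ of the $k\Lambda$ copies. Using $s!\le s^{s+1}e^{1-s}$, we get

$$N_k\ge\binom{k\Lambda}{s}\ge\frac{(k(\Lambda-1))^s}{s!}\ge\frac{(e(\Lambda-1))^s}{es}.$$

We have $s/k=1-o(1)$ and $(r+1)\ln\Lambda/k=\gamma+o(1)$. Therefore

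$$N_k^{1/k}\ge(1-o(1))\,e^{1-\gamma}\Lambda.$$

*No instances.* A connected $k$-set contains $j\ge1$ set vertices, possibly the root, and $s\in\{k-j,\,k-j-1\}$ copies. Each of these copies is adjacent to one of the $j$ set vertices.

We have $k^s/s!\le e^k$, $\theta_j\Lambda\ge1$ and $M/\theta_j\le\Lambda^\varepsilon$. So the number of connected $k$-sets with a given $j$ is at most

$$M^j\sum_s\frac{(\theta_jk\Lambda)^s}{s!}\le2M^je^k(\theta_j\Lambda)^{k-j}\le2(e\Lambda\theta_j)^k\Lambda^{-(1-\varepsilon)j}.$$

With $x=j/r$, we have $\Lambda^j\ge e^{\gamma xk}$. Summing over $j$ gives

$$N_k^{1/k}\le(2k)^{1/k}\,e\Lambda\,\sup_{x\ge0}\,(1-e^{-x}+2\varepsilon)\,e^{-(1-\varepsilon)\gamma x}.$$

For $g>0$, the maximum of $(1-e^{-x})e^{-gx}$ is attained at $e^{-x}=g/(1+g)$ and is continuous in $g$. For $g=\gamma$, the maximizer is $x=1$. Hence

$$N_k^{1/k}\le(1+o(1))\,(1-1/e)\,e^{1-\gamma}\Lambda.$$

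For a large enough constant $q$, the two bounds on $N_k^{1/k}$ differ by a factor greater than $c$. Comparing an estimate of ratio $c^k$ with $(\beta\Lambda)^k$, for a suitable fixed rational $\beta$, then decides the instance. This gives NP ⊆ BPP, and hence NP = RP. ∎

### C.2 Proof of Theorem 4

Take a path $v_1,\dots,v_{3k}$. Attach $d$ leaves to $v_1$ and $\Delta$ leaves to $v_{3k}$. Then $N_k\ge\binom{\Delta}{k-1}\ge(\Delta/k)^{k-1}$. Put $h=k-1$, and let the seed be $\{v_1,\dots,v_h\}$.

*The first $h$ strata.* Let $i^*$ be the largest $i$ with $1+i(i+1)/2\le h$. Strata $2,\dots,h$ contain two kinds of states.

- A *$j$-broom*, for $1\le j\le h-1$, consists of $v_1,\dots,v_{h-j}$ and $j$ leaves of $v_1$. It lies in stratum $j+1$.
- The *path state* $P_i=\{v_{i+1},\dots,v_{i+h}\}$, for $1\le i\le i^*$, lies in stratum $1+i(i+1)/2$.

Let $r^*$ be the stratum of $P_{i^*}$. By maximality of $i^*$, we have $r^*\ge h-i^*\ge k-1-\sqrt{2k}$.

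The only neighbors of $P_i$ are $P_{i-1}$ and $P_{i+1}$, where $P_0$ is the seed. A $j$-broom has $j$ neighbors in the previous stratum and $j(d-j)$ in its own. If $j\le h-2$, it also has $d-j$ neighbors in the next stratum. It has no other neighbors, and all of these are brooms or the seed.

Let $U$ be the number of visits to the next stratum during a tour from a $j$-broom with $j\le h-2$. Each exit from the current stratum is downward with probability $j/d$, so $U$ is geometric. In particular,

$$\mathbb E\,U\le d,\qquad\Pr(U<u)\le uk/d\quad\text{for every integer }u\ge1.$$

In any tour in strata $2,\dots,h$, a step from the current stratum ends the tour with probability at least $1/(2d)$. A step from a higher stratum returns to the current one. The expected length of a tour is therefore at most $4d$.

*The path weights stay small.* Let $y_i$ be the weight of $P_i$. A tour from $P_i$ visits $P_{i+1}$ once in expectation. Hence $(y_i)$ is a nonnegative martingale with $y_1=1$. By the maximal inequality, all $y_i$ with $i\le i^*$ are at most $20$, except with probability $1/20$.

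*The broom weights grow.* Put $u=\lfloor d/(100k^2)\rfloor$ and $g=d/(400k^2)$, so that $u/2\ge g\ge1$. Let $2\le r<r^*$. Condition on a history in which $b_r\ge d$ and the path state of stratum $r$, if there is one, has weight at most $20$.

A tour in this stratum makes fewer than $u$ visits to brooms of stratum $r+1$ with probability at most

$$\frac{20}d+\frac{uk}d\le\frac1{50k}.$$

By Markov's inequality, more than half of the tours do so with probability at most $1/(25k)$. Otherwise, $b_{r+1}\ge b_ru/2\ge g\,b_r$.

Since $b_2=d+1$, except with probability $1/20+1/25$ we have

$$y_{i^*}\le20\qquad\text{and}\qquad b_{r^*}\ge d\,g^{\,r^*-2}\ge dm.$$

Given this, some tour starts at $P_{i^*}$ with probability at most $20/d\le1/100$. If none does, no state beyond stratum $h$ ever receives weight.

*The estimate is small.* The brooms of stratum $r$ have expected total weight at most $d\,\mathbb E\,b_{r-1}$, and a path state has expected weight $1$. By induction, $\mathbb E\,b_r\le(d+1)^{r-1}$ for $2\le r\le h$. The expected contribution of the first $h$ strata is therefore at most

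$$(d+1)+\sum_{r=2}^h2d\,(d+1)^{r-1}\le2(d+1)^h.$$

This contribution exceeds $20(d+1)^{k-1}$ with probability at most $1/10$. The failure probabilities sum to $\frac1{20}+\frac1{25}+\frac1{100}+\frac1{10}=\frac15$. ∎
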